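# How Much Must a Search Engine Remember to Suppress Its Aggregates?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A top-$k$ search engine can obscure the size $n$ of its corpus by withholding documents from query answers. The known techniques that do so without deleting documents keep a record of past traffic. We ask how large that record must be.

Require that any $R$ distinct, non-overflowing queries that match a document, and arrive among $w$ consecutive queries, retrieve it with probability at least $1-\beta$. Put
$$s^*=\frac{w\cdot\min\{R,\ \ln(1/\beta)\}}{R^2}.$$
We show that $s^*$ is a threshold. The setting is corpora with random keywords and $\Theta(k)$ matches per query, $k$ at least logarithmic, $\beta\le 1/100$, and $w$ between a large constant times $R$ and order $Rn/k$.

With at most a small constant times $s^*$ bits of memory, every document-hiding technique loses the corpus size to one attack of at most $w$ queries. With $(1+s^*)\cdot k\cdot\mathrm{polylog}$ bits, and $R$ at least logarithmic, an explicit technique hides a factor of two in the size from every adversary making polynomially many queries. The attack also applies to worst-case corpora that satisfy degree conditions.

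**Keywords:** aggregate suppression, search engines, document hiding, space lower bounds

## 1. INTRODUCTION

**Document Hiding:** A keyword interface lets outsiders estimate COUNT and SUM aggregates over a corpus [2, 15]. Zhang, Zhang and Das [16] proposed to defeat such estimates by withholding documents from answers. They observed that deleting half of a corpus hides a factor of two perfectly. They rejected this because nobody could find the deleted documents. Their techniques AS-SIMPLE and AS-ARBI decide at run time what to withhold.

**The Cost of Remembering:** Both techniques turn a read-only index into a stateful service. AS-SIMPLE records the documents it has returned, and AS-ARBI also records past queries and their answers. It is natural to ask whether a better design could do without this state, and if not, how much is needed.

The question makes sense only if deletion is ruled out. We therefore require *findability*: a user who tries $R$ different queries for a document gets it, except with probability $\beta$. The interface is anonymous, so the tries may be interleaved with other traffic within a window of $w$ queries.

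**Technical Challenge:** One way to provide findability is to notice that a document is being sought, and streaming lower bounds say what noticing costs [3, 12, 14]. But a defense need not notice anything. It may show documents at secret rates that vary with the document and with time, and a small corpus may imitate the rates of a large one. A lower bound must therefore supply an estimator that works against every such behavior. The estimator must also remain valid when the defense reacts to it. Reacting is exactly how AS-SIMPLE defeats the estimator of [2].

**Outline of Technical Results:** Our attack, FLOOD-EST, buries a few probes among many random queries, so that a defense with little memory cannot react to them. It uses the probes to count each document at its last appearance, which requires no estimate of the defense's rates.

Our defense, AS-WATCH, keeps part of the corpus hidden. It watches a sparse sample of the queries for a short time, and releases a hidden document when several distinct queries converge on it.

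For corpora with random keywords, Theorem 6.1 gives the following picture, where $s$ is the number of bits of memory.

| Regime | Outcome |
|---|---|
| $s\ll s^*$ and $w\gg R$ | Every findable defense is broken within $w$ queries. |
| $s\ge(1+s^*)\,k\cdot\mathrm{polylog}$, $w\ll Rn/k$, $R$ at least logarithmic | AS-WATCH withstands polynomially many queries. |
| $w\gg Rn/k$ | No amount of memory helps. |

Thus the cost is about $w/R^2$ bits when users tolerate a constant failure probability, and about $w/R$ bits when they tolerate none.

**Summary of Contributions:**

- We give what is, to our knowledge, the first memory lower bound for aggregate suppression. It covers every findable document-hiding technique, on every corpus that meets the degree conditions of Theorem 4.1.
- We give a defense whose memory matches the bound in $w$, $R$ and $\beta$, up to a factor $k\cdot\mathrm{polylog}$, in the second regime above.
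- On randomly drawn corpora, the defense resists all adversaries, including those that read the documents and issue every query in the vocabulary. The guarantee in [16] covers a restricted class of samplers with a birthday-type query budget, under a different utility measure.

Sections 2 and 3 set up the problem. Sections 4 and 5 develop FLOOD-EST and AS-WATCH, and Section 6 combines them. Section 7 reviews related work and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 System Model

**Search Engine:** Let $\Omega$ be a set of $N\ge2$ queries and $C$ a corpus of $n$ distinct documents. A document $X$ matches a set $M(X)\subseteq\Omega$, which anyone who holds $X$ can compute. Write $d(X)=|M(X)|$, and let $\mathrm{Sel}(q)$ be the set of documents in $C$ that match $q$. A query is *valid* if $|\mathrm{Sel}(q)|\le k$, and *overflows* otherwise. Documents are ranked by a score that depends only on the query and the document.

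**Defenses with Bounded Memory:** An *$s$-bit defense* has at most $2^s$ states. At step $t$ it receives a query $q$, returns at most $k$ documents of $\mathrm{Sel}(q)$ and an overflow flag, and changes state. It does so by an arbitrary function of $q$, the current state, $t$, the corpus, and a secret random *key*.

The corpus, the clock and the key are not charged to the memory. The key may be infinitely long, so it includes all coin tosses. Unlike [16], we allow a repeated query to receive a different answer. The lower bound covers defenses of both kinds, but AS-WATCH uses this freedom.

### 2.2 Distances Between Processes

We write TV for total variation distance and $h^2(p,p')=1-\sum_z\sqrt{p(z)p'(z)}$ for squared Hellinger distance. We use two standard facts: $h^2$ is jointly convex, and $h^2\le \mathrm{KL}/2$, with KL measured in nats. The following is a form of the subadditivity of Hellinger distance [10]. We include a proof.

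**LEMMA 2.1.** *Let $P$ and $P_0$ be laws of a finite sequence $Z_1,Z_2,\dots$ of finite-valued variables. Let $h_j^2$ be the squared Hellinger distance between their conditional laws of $Z_j$ given $Z_{<j}$. If $\Delta=\mathbb E_{P_0}\sum_jh_j^2$, then $\mathrm{TV}(P,P_0)\le6\sqrt\Delta$.*

*Proof.* Work under $P_0$, and put $\xi_j=\sqrt{P(Z_j|Z_{<j})/P_0(Z_j|Z_{<j})}-1$. Then
$$\mathbb E[\xi_j\mid Z_{<j}]=-h_j^2,\qquad \mathbb E[\xi_j^2\mid Z_{<j}]\le2h_j^2.$$
Orthogonality of martingale differences gives $\mathbb E|\sum\xi_j|\le\sqrt{2\Delta}+\Delta$.

Let $G=\prod(1+\xi_j)$. Then $(1-G)_+\le|\sum\xi_j|+4\sum\xi_j^2$. This is trivial if some $\xi_j<-1/2$. Otherwise it follows from $1-G\le-\ln G$ and $\ln(1+x)\ge x-x^2$. Hence
$$\mathrm{TV}=\mathbb E(1-G^2)_+\le2\,\mathbb E(1-G)_+\le2\sqrt{2\Delta}+18\Delta.$$
This is at most $6\sqrt\Delta$ when $\Delta\le1/36$. For larger $\Delta$ the claim is trivial. ∎

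## 3. PROBLEM DEFINITION

### 3.1 Objective of Aggregate Suppression

As in the running example of [16], the corpus size lies in a publicly known segment $[n_0,2n_0]$. Documents are drawn independently from a distribution $\mu$, and random identifiers make them distinct. The adversary may know $\mu$, the scoring function and the defense. It has no side information about the particular documents drawn or about the key.

**DEFINITION 1.** A defense is *$(c,\delta)$-secure* if, for every adaptive adversary making $c$ queries and every $n\in[n_0,2n_0]$, the adversary's view at size $n$ is within total variation distance $\delta$ of its view at size $n_0$.

### 3.2 Objective of Utility Preservation

Fix integers $w\ge R\ge1$ and $\beta\in[0,1/3]$, and put
$$\ell=\min\{R,\ \ln(1/\beta)\}\ge1.$$

**DEFINITION 2.** A defense is *$(R,w,\beta)$-findable* if the following holds for every corpus, every document $X$ in it, and every fixed query sequence. Take any $R$ steps that lie among $w$ consecutive steps and carry distinct valid queries matching $X$. With probability at least $1-\beta$ over the key, one of their answers contains $X$.

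### 3.3 Problem Statement

We seek the least $s$ for which an $s$-bit defense can be both findable and secure. We show that it is governed by $s^*=w\ell/R^2$.

## 4. FLOOD-EST

In this section the corpus is fixed, and $\Omega$ may be any pool of queries that the engine accepts. The target is $F=\sum_{X\in C}f(X)$, where $f(X)\in[0,1]$ can be computed from $X$. This covers COUNT and bounded SUM aggregates with selection conditions.

### 4.1 Basic Ideas of FLOOD-EST

**Counting Last Appearances:** Suppose first that the defense ignores the adversary. At time $j$ it returns $X$ to a fraction $v_j(X)$ of the queries in $M(X)$. These rates are unknown and arbitrary. A user who tries one random matching query at each time has found $X$ with probability $u_j$, where
$$u_j=(1-v_j)\,u_{j-1}+v_j.$$

An adversary can reproduce this recurrence without knowing $X$. It picks up documents from the answers to random queries, which yields $X$ at a rate proportional to $v_j(X)$. It keeps querying for the document it holds, and *drops it when it reappears*. The probability of holding $X$ is then nearly proportional to $u_j$. Findability forces $u_j$ to approach $1$, so the adversary ends up with a nearly uniform sample. The rule of dropping on reappearance is adapted from the distinct-elements algorithm of [4].

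**Flooding:** To stop the defense from reacting, we put each probe at a random position in a *slot* of $L$ random queries. An $s$-bit state retains about $s/L$ bits about a typical position. Only $O(R/\ell)$ probes turn out to be needed, spread over $O(R)$ slots. So $L\approx sR/\ell$ suffices, and the total is about $sR^2/\ell$ queries.

### 4.2 Algorithm FLOOD-EST

The adversary knows $R$, $\beta$, $s$, and numbers $n_0,d,D$ that satisfy these *degree conditions*:

- $n\ge n_0$, and every query in $\Omega$ matches at most $D$ documents.
- Every $X\in C$ has $d(X)\ge d\ge4R$, and at least half of the queries in $M(X)$ are valid.

Put $\kappa=ND/(n_0d)$. Counting matching pairs gives $nd\le ND$, so $\kappa\ge1$. For an accuracy $\varepsilon\in(0,1)$, set
$$\eta=\frac\varepsilon6,\qquad \theta=\frac{\eta d}{ND},\qquad m=\Big\lceil\frac{216\kappa}{\varepsilon^3}\Big\rceil,\qquad T=64\Big(R+\Big\lceil\ln\frac6\varepsilon\Big\rceil\Big),$$
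$$\rho=\min\Big\{1,\frac{16\ln(6/\varepsilon)}{\ell}\Big\},\qquad L=1+\Big\lfloor\frac{192\,\rho\, mTs}{\varepsilon}\Big\rfloor .$$

**Algorithm 1: FLOOD-EST**

Run $m$ episodes of $T$ slots each. Start each episode with an empty register. In each slot:

1. Draw *background* queries $U_1,\dots,U_L$ independently and uniformly from $\Omega$. Draw a position $I$ uniformly from $\{1,\dots,L\}$.
2. If the register is empty, then with probability $\rho\eta$ draw a *probe* $Q$ uniformly from $\Omega$. If it holds $X$, then with probability $\rho$ draw $Q$ uniformly from $M(X)$.
3. Issue $U_1,\dots,U_L$, replacing $U_I$ by the probe if there is one. Let $A$ be the answer to the probe, with $A=\emptyset$ if there is none.
4. If the register was empty, load at most one document of $A$, choosing each $X\in A$ with probability $d/(D\,d(X))$. If it held $X$ and $X\in A$, empty it.

Let $X_i$ be the register's content at the end of episode $i$, and set $f(\text{empty})=0$. Return
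$$\hat F=\frac1{m\theta}\sum_{i=1}^m f(X_i).$$

The probabilities in step 4 sum to at most $1$ because $|A|\le D$. They are the degree correction of [1].

### 4.3 Performance Analysis

**THEOREM 4.1.** *Assume the degree conditions. There is $K=O(\kappa^2\varepsilon^{-7}\ln^3(6/\varepsilon))$ such that FLOOD-EST makes at most $K(R+sR^2/\ell)$ queries. If $w\ge K(R+sR^2/\ell)$, then against every $(R,w,\beta)$-findable $s$-bit defense,*
$$\mathbb E\min\Big\{1,\frac{|\hat F-F|}{n}\Big\}\le\beta+\varepsilon .$$

In particular, for fixed $\kappa$ and $\varepsilon$, a defense with a key and a clock but no memory falls to $O(R)$ queries.

The proof compares the real run with a run in which probes leave no trace. We show that the two runs look alike, that findability carries over to the second, and that the estimator is accurate there.

**The Shadow Run:** A *prober* is any procedure that picks at most one probe per slot, using finite-valued random choices and the answers to its earlier probes. In the *real run* the probe replaces $U_I$. In the *shadow run* the defense processes the background unchanged, and the prober is told what the answer would have been had its probe arrived at position $I$. In the shadow run, the states depend only on the key and the background.

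Fix the key, a slot, and the state at its start. Let $\sigma'$ be the state after $U_1,\dots,U_L$, and define
$$\varphi(q)=\mathbb E_{I,\,U_{<I}}\ h^2\big(\mathrm{law}(\sigma'\mid U_{<I},U_I=q),\ \mathrm{law}(\sigma'\mid U_{<I})\big).$$
By $h^2\le\mathrm{KL}/2$ and the chain rule for mutual information,
$$\frac1N\sum_q\varphi(q)\le\frac1{2L}\sum_{t=1}^L\mathrm{I}(U_t;\sigma'\mid U_{<t})\le\frac{s\ln2}{2L}\le\frac{0.35\,s}{L}.\tag{1}$$

**LEMMA 4.2.** *Fix the key. Suppose that in the shadow run, conditionally on the background before slot $j$, each query is the probe of slot $j$ with probability at most $a_j/N$. Then the prober's choices and answers in the two runs are within total variation distance $4\sqrt{s\sum_ja_j/L}$.*

*Proof.* Let $Z_j$ consist of the prober's choices in slot $j$, the position $I$, the prefix $U_{<I}$, and the state at the end of the slot. The answer to the probe $Q$ is determined by the starting state, $U_{<I}$ and $Q$. So, given $Z_{<j}$, all components of $Z_j$ except the end state have the same joint law in both runs.

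Given those components, the end state has law $\mathrm{law}(\sigma'\mid U_{<I},U_I=Q)$ in the real run and $\mathrm{law}(\sigma'\mid U_{<I})$ in the shadow run. If there is no probe, the laws agree.

Let $\varphi_j$ be the function $\varphi$ for slot $j$ and its starting state. Taking expectations in the shadow run gives $\mathbb E h_j^2=\mathbb E\varphi_j(Q)$, where an absent probe contributes $0$. In that run $\varphi_j$ is determined by the earlier background. The hypothesis and (1) therefore give $\mathbb Eh_j^2\le0.35\,a_js/L$. Apply Lemma 2.1 with $P_0$ the shadow run, noting that $6\sqrt{0.35}<4$. ∎

**Findability in the Shadow Run:** Given the key and the background, let $v_j(X)$ be the probability that $X$ is in the shadow answer in slot $j$, when $I$ is uniform and $Q$ is uniform on $M(X)$. For a fixed episode, put
$$y(X)=\prod_{j\in\text{episode}}\big(1-\rho\,v_j(X)\big).$$

**LEMMA 4.3.** *Assume the hypotheses of Theorem 4.1. Let $X$ be uniform in $C$ and independent of the key and the background. Then $\mathbb E\,y(X)\le\beta+\varepsilon/2$ for every episode.*

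*Proof.* As a thought experiment, consider a user who knows $X$. In each slot of the episode, with probability $p\in\{1/2,1\}$, the user probes with a uniform query from $M(X)$. The user makes no other probes.

Until $R$ distinct valid queries have been tried, each slot supplies a new one with probability at least $\frac12(\frac12-\frac Rd)\ge\frac18$. By a Chernoff bound, fewer than $R$ are tried with probability at most
$$\tau=e^{-T/64}\le(\varepsilon/6)e^{-R}.$$
The real query sequence is independent of the key, and the episode has $TL\le w$ steps. So findability gives
$$\Pr[\text{no probe of the user returns }X\text{ in the real run}]\le\beta+\tau.\tag2$$
Also, a uniform query from $M(X)$ equals any given $q$ with probability
$$\sum_{X'\in\mathrm{Sel}(q)}\frac1{n\,d(X')}\le\frac D{nd}\le\frac\kappa N.\tag3$$

*Case $\rho=1$.* Take $p=1$. In the shadow run the user misses $X$ with probability $\mathbb E\,y(X)$. By (2), (3) and Lemma 4.2,
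$$\mathbb E\,y(X)\le\beta+\tau+4\sqrt{s\kappa T/L}\le\beta+\varepsilon/2,$$
because $s\kappa T/L\le\kappa\varepsilon/(192m)\le\varepsilon^4/40000$.

*Case $\rho<1$.* Now $\rho\ell=16\ln(6/\varepsilon)<\ell$. The defense may well notice the user, so total variation is too coarse a tool. We take $p=1/2$, borrowing from [12] the idea of planting in only half of the slots.

Fix the key, $X$, and the state at the start of slot $j$. Define three measures on the end state:

- $\nu$ is its law without a probe.
- $\nu^X$ is its law with a uniform probe from $M(X)$.
- $\nu^X_0\le\nu^X$ is the part of $\nu^X$ on which the answer to the probe omits $X$.

Every query sequence has positive background probability, so $\nu^X$ is absolutely continuous with respect to $\nu$. Let $\lambda_j=\nu^X/\nu$ and $g_j=\nu_0^X/\nu$, both evaluated at the end state of the shadow run.

Write $\mathbb E_j$ for expectation given the key, $X$ and the background before slot $j$. Put $\bar v_j=\mathbb E_jv_j(X)$ and $\bar h_j=h^2(\nu^X,\nu)$. Then $0\le g_j\le\lambda_j$, and
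$$\mathbb E_j\lambda_j=1,\qquad\mathbb E_j(\lambda_j-g_j)=\bar v_j,\qquad\mathbb E_j\big(1-\sqrt{\lambda_j}\big)^2=2\bar h_j .$$
For $0\le g\le\lambda$ we have
$$\frac2{1+g}\le\frac2{1+\lambda}+2(\lambda-g),$$
$$\frac2{1+\lambda}=1+\frac{1-\lambda}2+\frac{(1-\lambda)^2}{2(1+\lambda)}\le1+\frac{1-\lambda}2+\big(1-\sqrt\lambda\big)^2.$$
Therefore
$$\mathbb E_j\frac2{1+g_j}\le1+2(\bar v_j+\bar h_j)\le e^{2(\bar v_j+\bar h_j)}.\tag4$$

Over the slots of the episode, let $Y=\prod_j\frac{1+g_j}2$, $S=\sum_j\bar v_j$ and $H=\sum_j\bar h_j$. In the real run, the transition of a slot, restricted to the user missing $X$, is $(\nu+\nu_0^X)/2$. Hence $\mathbb EY$ is exactly the probability in (2), and
$$\mathbb EY\le\beta+\tau\le2e^{-\ell}\le e^{-\ell/2}.$$
Iterating (4) gives $\mathbb E[Y^{-1}e^{-2(S+H)}]\le1$. By Cauchy–Schwarz, $\mathbb Ee^{-(S+H)}\le e^{-\ell/4}$. Markov's inequality then gives
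$$\Pr[S+H\le\ell/8]\le e^{-\ell/8}\le\varepsilon/6.$$

By convexity, $\bar h_j$ is at most the average of $\varphi_j$ over $M(X)$. Since $X$ is independent of the shadow states, (1) and (3) give $\mathbb EH\le0.35\,\kappa sT/L$. Thus
$$\Pr[H\ge\ell/16]\le\frac{6\kappa sT}{L\ell}\le\frac{\kappa\varepsilon}{32\,m\rho\ell}\le\varepsilon/6.$$

Outside these two events, $S>\ell/16$. Iterating $\mathbb E_j(1-\rho v_j(X))\le e^{-\rho\bar v_j}$ gives $\mathbb E[y(X)e^{\rho S}]\le1$. So the event $S>\ell/16$ contributes at most $e^{-\rho\ell/16}=\varepsilon/6$ to $\mathbb E\,y(X)$. Since $y\le1$, the three bounds give $\mathbb E\,y(X)\le\varepsilon/2$. ∎

*Proof of Theorem 4.1.* The number of queries is $mTL\le mT+192\rho m^2T^2s/\varepsilon$, which has the stated form.

Consider the shadow run of FLOOD-EST, conditioned on the key and the entire background. The episodes are then independent. Within an episode, let $\pi_j$ be the law of the register after slot $j$. An empty register loads $X$ in slot $j$ with probability
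$$\rho\eta\cdot\frac{d(X)}N\,v_j(X)\cdot\frac d{D\,d(X)}=\theta\rho\,v_j(X).$$
Hence
$$\pi_j(X)=\big(1-\rho v_j(X)\big)\pi_{j-1}(X)+\theta\rho\,v_j(X)\,\pi_{j-1}(\text{empty}).$$

Define $u_0=0$ and $u_j=(1-\rho v_j)u_{j-1}+\rho v_j$, so that $u_T(X)=1-y(X)$. Induction gives $\pi_j(X)\le\theta u_j(X)\le\theta$. It follows that $\pi_j(\text{empty})\ge1-\theta n\ge1-\eta$. A second induction gives
$$(1-\eta)\big(1-y(X)\big)\le\pi_T(X)/\theta\le1 .$$

*Bias.* The conditional mean of $\hat F$ therefore differs from $F$ by at most $\eta n$ plus the average over episodes of $\sum_Xy(X)$.

*Variance.* Each register ends non-empty with probability at most $\theta n$. So the conditional variance of $\hat F$ is at most $n/(m\theta)\le\kappa n^2/(\eta m)\le(\varepsilon n/6)^2$.

With Lemma 4.3, these bounds show that in the shadow run
$$\mathbb E|\hat F-F|/n\le\varepsilon/6+(\beta+\varepsilon/2)+\varepsilon/6 .$$

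*Return to the real run.* Given the earlier background, the probe of a slot equals $q$ with probability at most
$$\frac{\rho\eta}N+\sum_{X\in\mathrm{Sel}(q)}\frac{\rho\theta}{d(X)}\le\frac{2\rho\eta}N .$$
By Lemma 4.2, for every key the two runs are within distance $4\sqrt{2\rho\eta mTs/L}\le\varepsilon/6$. The loss $\min\{1,|\hat F-F|/n\}$ lies in $[0,1]$, so its expectation in the real run is at most $\beta+\varepsilon$. ∎

## 5. AS-WATCH

In this section $\Omega$ is the set of all queries that the engine accepts.

### 5.1 Basic Idea of AS-WATCH

We make a random set of $n_0$ documents public and hide the rest. A user who has a hidden document in mind can aim several queries at it. An adversary who has never seen it can do so only by coincidence. We therefore release a hidden document once $r$ distinct queries have matched it in quick succession.

Each of two observations saves a factor of about $R$ in memory. First, the user makes $R$ tries, so it suffices to start watching at a fraction of about $\ell/R$ of the steps. Second, many tries are followed by $r-1$ more within about $rw/R$ steps, so a watch can expire early. The first is the sample-and-hold idea of [9]. The second underlies the algorithms for the needle problem [3, 14].

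### 5.2 Algorithm AS-WATCH

Fix an integer $r$ with $1\le r\le R/2$, and put
$$W=\lceil4rw/R\rceil,\qquad b=\max\{1,\lfloor R/(4\ell)\rfloor\}.$$
The key selects a uniformly random public set of $n_0$ documents. It also *marks* one uniformly random step in each block of $b$ consecutive steps, independently across blocks.

**Algorithm 2: AS-WATCH** (query $q$ at step $t$)

1. Discard all watches opened at steps $t-W$ or earlier.
2. If $t$ is marked and $q$ is valid, open a watch with an empty list for each hidden document in $\mathrm{Sel}(q)$.
3. For each watch whose document matches $q$, add $q$ to its list, unless the list already contains $q$ or has $r$ entries.
4. Call a document *visible* if it is public or has a watch with $r$ entries. Compute the top-$k$ answer and the overflow flag from the visible documents only.

### 5.3 Performance Analysis

**THEOREM 5.1.** *AS-WATCH is $(R,w,\beta)$-findable and uses $O\big((1+rs^*)\,kr\log N\big)$ bits.*

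*Proof.* Live watches come from at most $W/b+2$ marked steps. Each such step needs its opening query and at most $k$ lists of at most $r$ queries. Since $b\ge R/(8\ell)$, we have $W/b\le32rs^*+1$. This gives the memory bound.

Let $t_1<\dots<t_R$ be steps as in Definition 2. A public document is returned at each of them, so suppose $X$ is hidden. Call $i\le R-r+1$ *good* if $t_{i+r-1}-t_i<W$. Each gap between consecutive tries occurs in at most $r-1$ of these differences, so the differences sum to at most $(r-1)w$. Thus at most $(r-1)w/W\le R/4$ indices are not good, and at least $R/4$ are good.

If $t_i$ is marked for a good $i$, the watch opened at $t_i$ is live and has $r$ entries at step $t_{i+r-1}$. That query is valid, so it returns $X$.

If $b=1$, every step is marked. Otherwise $\ell=\ln(1/\beta)$ and $b\le R/(4\ell)$. A block containing $x$ good steps has none of them marked with probability $1-x/b\le e^{-x/b}$. So no good step is marked with probability at most $e^{-R/(4b)}\le\beta$. ∎

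**THEOREM 5.2.** *For any document distribution $\mu$, AS-WATCH is $(c,\ c\,n_0\chi)$-secure, where*
$$\chi=\max_{\Gamma\subseteq\Omega,\ |\Gamma|\le W}\ \Pr_{X\sim\mu}\big[\,|M(X)\cap\Gamma|\ge r\,\big].$$
*If $M(X)$ is a uniformly random $d$-subset of $\Omega$, then $\chi\le\big(14wd/(RN)\big)^r$.*

*Proof.* The public documents are $n_0$ independent draws from $\mu$. The hidden documents are at most $n_0$ further independent draws.

Run the adversary against an undefended engine that holds only the public documents. This reference run has the law of the view at size $n_0$, and its queries are independent of the hidden documents. With the same coins, the real run agrees with it until a watch first reaches $r$ entries.

At that moment, some hidden document matches $r$ distinct queries among the last $W$ queries of the reference run. For a given step and a given hidden document, this has probability at most $\chi$. A union bound proves the first claim.

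For a random $d$-subset, any $r$ distinct queries all match with probability at most $(d/N)^r$. Hence $\chi\le\binom Wr(d/N)^r\le(eWd/(rN))^r$. Finally, $W\le5rw/R$ and $5e<14$. ∎

**Utility on a Single Query:** Each document of an undefended top-$k$ answer is public with probability at least $1/2$, and is then returned. So the expected recall on a fixed query is at least $1/2$. On overflowing queries, the techniques of [16] can have higher recall than this.

## 6. THE THRESHOLD

In the *random-keyword model*, each document matches a uniformly random $d$-subset of $\Omega$. We take
$$d\ge4R,\qquad k\ge\log_2(100N),\qquad 12\,n_0d/N\le k\le24\,n_0d/N .$$
Thus a typical query fills a constant fraction of a result page.

**THEOREM 6.1.** *There is an absolute constant $K_0$ such that the following hold in the random-keyword model, for every $\beta\le1/100$.*

*(a) If $w\ge K_0R$ and $s\le s^*/K_0$, then no $(R,w,\beta)$-findable $s$-bit defense is $(w,0.8)$-secure.*

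*(b) Let $c\ge1$, $0<\delta<1$ and $r=\lceil\log_2(cn_0/\delta)\rceil$. If $R\ge2r$ and $w\le Rn_0/(3k)$, then AS-WATCH is $(R,w,\beta)$-findable and $(c,\delta)$-secure, and uses $O\big((1+s^*)\,kr^2\log N\big)$ bits.*

*(c) If $w\ge K_0Rn_0/k$, then no $(R,w,\beta)$-findable defense is $(w,0.8)$-secure, whatever its memory.*

*Proof.* (a) The number of documents matching a query is binomial with mean at most $k/6$. It exceeds $k$ with probability at most $(e/6)^k\le1/(100N)$. So, with probability at least $0.99$, no query overflows. The degree conditions then hold with $D=k$ and $\kappa\le24$.

Apply Theorem 4.1 with $f=1$ and $\varepsilon=1/100$, taking $K_0\ge2K$. The expected truncated relative error is at most $0.02$.

Declare the corpus large if $\hat F>4n_0/3$. At either size, $n_0$ or $2n_0$, a wrong declaration requires relative error at least $1/3$. By Markov's inequality, it has probability at most $0.06+0.01$. The two views are therefore at distance at least $0.86$.

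(b) Here $14wd/(RN)\le14/36<1/2$, so $cn_0\chi\le cn_0 2^{-r}\le\delta$. Apply Theorems 5.1 and 5.2.

(c) Issue $\lceil80RN/d\rceil$ uniform queries and count the distinct documents returned. This takes at most $w$ queries if $K_0\ge2000$.

Suppose that no query overflows. Until a document has been matched by $R$ distinct queries, each step supplies a new one with probability at least $d/(2N)$. By a Chernoff bound, it receives fewer than $R$ with probability at most $e^{-5}<0.01$. Findability then makes the expected fraction of missed documents at most $0.02$. Conclude as in (a). ∎

When $k=\Theta(\log N)$ and $c$, $n_0$, $1/\delta$ are polynomial in $N$, parts (a) and (b) differ by a factor $O(\log^4N)$ for $s^*\ge1$. Below this gap, one window of traffic reveals the size. Above it, issuing every query in $\Omega$ polynomially many times does not.

For shorter windows, a constant number of tries is enough. For example, let $wk\le\sqrt{n_0}$, $R=16$ and $r=8$. Then $14wd/(RN)\le n_0^{-1/2}$, and Theorem 5.2 gives $(n_0^2,\,1/n_0)$-security.

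## 7. RELATED WORK

**Aggregate Estimation and Suppression:** Pool-based sampling and estimation were developed by Bar-Yossef and Gurevich [1, 2] and refined in [15]. These estimators assume that the engine's answers stay fixed. Suppression for structured hidden databases uses dummy tuples [5] or randomized generalization [11]. The closest work is [16], from which we take document hiding, size segments, and the objection to deletion. It does not address how much memory suppression requires. Definition 2 is our formalization of that objection, and we do not claim that the algorithms of [16] satisfy it as written.

**Streaming Lower Bounds:** The expression for $s^*$ has a known counterpart. Detecting an item planted about $R$ times in a random stream of length $w$ is the needle problem, whose space complexity is about $w/R^2$ [3, 14]. Kamath, Price and Woodruff [12] obtained the additional factor $\min\{R,\ln(1/\beta)\}$ for worst-case streams. Inequality (1) is a standard step in this literature. Those results limit algorithms that must decide whether a planted item exists. Theorem 4.1 concerns defenses that make no such decision, and turns a shortage of memory into an explicit adaptive estimator.

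**Memory and Privacy:** Dwork, Naor and Vadhan [7] separated stateless from stateful differentially private mechanisms. Space lower bounds for differential privacy were proved under cryptographic assumptions in [6], and unconditionally by Epasto, Lyu and Manurangsi [8]. These protect individual contributions to the input. Here the secret is an aggregate of a read-only corpus, and the memory is spent on the queries. La Malfa et al. [13] show that a fixed window of recent prompts does not in general suffice to defend a language model against sequential attacks. Our bound allows an arbitrary encoding of the history.

## 8. CONCLUSIONS

In the random-keyword model and the parameter range of Theorem 6.1, hiding the corpus size while keeping every document findable costs $w\min\{R,\ln(1/\beta)\}/R^2$ bits, up to a factor $k\cdot\mathrm{polylog}$.

The results are asymptotic. The constants in FLOOD-EST are large, and we report no experiments. The guarantee for AS-WATCH is useful only when the coincidence probability $\chi$ is small, which can fail for strongly correlated queries. It also conceals the scale of the corpus rather than averages over it. Two questions remain open: whether the factor $k$ is necessary, and what memory is needed when a repeated query must always receive the same answer.
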